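# Strong Tangential Transversality with High-Order Control Variations in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Strong tangential transversality requires uniform tangent sets, and high-order control variations need not belong to any uniform tangent set of the reachable set. We show that they can be used nevertheless. Consider a $C^1$ semilinear control system in a Banach space. If the set formed by its first-order variations and finitely many high-order variations is transversal to uniform tangent sets of finitely many closed sets, then every common vector is tangent to the intersection of these closed sets with the reachable set. The variations must be repeatable and of finite order, and the dynamics must be smooth where they act. For ordinary differential equations they need only depend continuously on their parameter, provided that, in infinite dimensions, each involves finitely many independent vector fields. For unbounded generators we require control-affine dynamics and polynomial variations. Under a finite codimension condition, a high-order maximum principle with Clarke normal cones to arbitrary closed terminal constraints follows.

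Keywords: Strong tangential transversality, uniform tangent set, high-order variations, nonseparation of sets, maximum principle, Clarke normal cone.

2020 Mathematics Subject Classification: 49K27, 49J53, 49K15.

## 1. Introduction

Behind a maximum principle there is usually a nonseparation theorem: if approximations of the reachable set and of the target are transversal, then the sets themselves meet. In infinite dimensions such theorems rest on an iteration or on Ekeland's principle (cf. [13], [16]). Krastanov and Ribarska [12] introduced uniform tangent sets for this purpose and showed that first-order diffuse variations form such a set. This led to strong tangential transversality of two sets [5]. Ribarska and Tasheva [18] extended it to finitely many sets and derived a multiplier rule with Clarke normal cones. The sets may be arbitrary closed sets, but the approximations must remain valid at all nearby points.

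High-order variations do not have this uniformity (Example 2.6). They are available along the reference trajectory only. The principles that admit general variations, such as those of Krener [15] and Bianchini and Stefani [3], therefore use Brouwer's theorem. They are finite-dimensional, and the target must have an approximating cone of Boltyanskii type.

There is a known obstacle to combining the two theories. Bressan [6] found two closed sets in $\mathbb R^4$ that meet in one point only, although a Boltyanskii cone of the first and the Clarke cone of the second are transversal and share a ray. Sussmann [20] deduced that some versions of the maximum principle, for non-Lipschitz dynamics, are false with the Clarke normal cone. The recent work of Motta, Palladino and Rampazzo [17] avoids the obstacle by restricting the target, for instance to prox-regular sets; see [1] for the underlying Lie bracket conditions. The high-order inverse mapping theorems of Frankowska [9] hold in Banach spaces, but ask for variations at all nearby points.

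We prove that the obstacle does not occur for the variations of Definitions 2.4 and 2.5. Our main result, Theorem 5.1, says that these variations may be added to the first-order ones in the transversality condition of [18], in any Banach space and with no regularity of the closed sets. Theorem 6.1 is the resulting maximum principle. Its first-order data must satisfy a codimension condition, which is automatic in finite dimensions.

The chief difficulty is that a variation may depend on its parameter in a merely continuous way, like the map in Bressan's example. We use the fact that it can be repeated. The sum of a bounded number of polygonal paths in $\mathbb R^d$ can always be steered along a straight segment (Theorem 3.3). Applying this at finitely many scales, we make the variation straight up to a high power of its size. Below that scale, Lie brackets supply a smooth piece. The result is a family of almost affine maps with small domains, and a small penalty keeps Ekeland's point away from the boundaries of these domains.

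The paper is organized as follows. The second section contains the definitions and the known results that we use. Paths are straightened in the third section, and the almost affine maps are constructed in the fourth. The intersection theorem is proved in the fifth section and the maximum principle in the last one.

## 2. Preliminaries

Throughout, $X$ is a real Banach space with closed unit ball $\bar{\mathbf B}$. The Clarke tangent and normal cones are denoted by $\hat T_S(y)$ and $N_S(y)$. The Clarke directional derivative and subdifferential are $g^\circ$ and $\partial_C g$.

**Definition 2.1.** ([12], [5], [18]) A bounded set $D$ is a *uniform tangent set* to a closed set $S$ at $y\in S$ if for each $\varepsilon>0$ there is $\delta>0$ such that $S\cap(x+t(v+\varepsilon\bar{\mathbf B}))\ne\emptyset$ whenever $x\in S\cap(y+\delta\bar{\mathbf B})$, $v\in D$ and $0\le t\le\delta$. Closed sets are *strongly tangentially transversal* at a common point if they have uniform tangent sets there that are transversal at the origin. □

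We need transversality only for convex sets, where it is described by (b) below.

**Theorem 2.2.**

(a) ([12], [5]) *Finite unions and closed convex hulls of uniform tangent sets are uniform tangent sets. The set $\{v\}$ is uniform tangent exactly when $v\in\hat T_S(y)$.*

(b) ([7]; cf. [18], Theorem 2.10) *Bounded closed convex sets $C_0,\dots,C_n$ containing the origin are transversal there if and only if $\{(c_0-c_1,\dots,c_0-c_n):c_i\in C_i\}$ is a neighbourhood of the origin in $X^n$.*

(c) ([18], Theorem 4.6, Propositions 5.2 and 5.3) *If uniform tangent sets $D_i$ to $S_i$ at $y$ are transversal at the origin, then $\bigcap D_i$ is a uniform tangent set to $\bigcap S_i$ at $y$.*

We consider mild solutions $x_u$ of
$$\dot x=Ax+f(t,x,u(t)),\qquad x(0)=x_0,\qquad t\in[0,T].$$
Here $A$ generates a strongly continuous semigroup, and the controls are measurable maps into a subset $U$ of a separable Banach space. They form a complete metric space under $\varrho(u,u')=\operatorname{meas}\{u\ne u'\}$. We fix a reference pair $(\bar x,\bar u)$, put $\bar y=\bar x(T)$, and assume throughout:

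**(H)** $f$ is strongly measurable in $t$, continuous in $u$ and Fréchet differentiable in $x$. On a tube around $\bar x$, both $f$ and $f_x$ are bounded, and $f_x$ is continuous in $x$ uniformly with respect to $(t,x,u)$.

Let $R(t,\theta)$ be the evolution operator of $A+f_x(t,\bar x(t),\bar u(t))$. It is bounded and strongly continuous, and $\|R(t,\theta)-e^{(t-\theta)A}\|=O(t-\theta)$.

For an interval $I=[\theta,\theta']$, the *transfer map* $\Psi^u_I$ sends $x$ to $x(\theta')-\bar x(\theta')$, where $x(\cdot)$ is the solution with control $u$ and $x(\theta)=\bar x(\theta)+x$. By Gronwall's inequality there are $C_0\ge 1$ and $\delta_0>0$, independent of $I$, such that $\Psi^u_I(x)$ is defined and $C_0$-Lipschitz in $(x,u)$ when $\|x\|\le\delta_0$ and $\varrho(u,\bar u)\le\delta_0$ on $I$. Put
$$\Lambda_I(\xi,u)=R(\theta',\theta)\xi+\int_IR(\theta',t)\big[f(t,\bar x(t),u(t))-f(t,\bar x(t),\bar u(t))\big]\,dt .$$
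The set of *first-order variations* is $D_0=\{\Lambda_{[0,T]}(0,u):u\text{ a control}\}$. The following lemma is the familiar uniformity of diffuse variations (cf. [16], [12]).

**Lemma 2.3.** *The closure of $D_0$ is convex. For each $\kappa>0$ there is $\delta>0$ with the following property. If $u^*,u$ are controls on $I$, $h>0$ and $\|x\|+\varrho(u^*,\bar u)+h(1+\|\xi\|)\le\delta$, then some control $u_h$ satisfies $\varrho(u_h,u^*)\le h|I|$ and*
$$\|\Psi^{u_h}_I(x+h\xi)-\Psi^{u^*}_I(x)-h\Lambda_I(\xi,u)\|\le\kappa h(1+\|\xi\|).$$

**Proof.** Let $\Sigma$ consist of the initial $h$-fractions of the cells of a uniform partition of $I$. For Bochner integrable $\phi$ we have $\int_\Sigma\phi\to h\int_I\phi$ as the partition is refined. This gives the first claim.

Let $u_h=u$ on $\Sigma$ and $u_h=u^*$ elsewhere. Let $x^*$ be the unperturbed trajectory and $e$ the perturbed one minus $x^*$, so that $\|e\|_\infty=O(h(1+\|\xi\|))$. Then $e$ solves the equation linearized along $(\bar x,\bar u)$ with forcing term
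$$1_\Sigma\,[f(t,x^*,u)-f(t,x^*,u^*)]+r .$$
By (H), $\|r\|_{L^1}\le o(1)\|e\|_\infty$ as $\delta\to0$. Apply the variation of constants formula and take the partition fine enough. Replacing $(x^*,u^*)$ by $(\bar x,\bar u)$ in the resulting integral costs $O(\delta h)$. □

The next definition is modelled on the needle-like variations of [3].

**Definition 2.4.** (Variation) Let $\tau\in[0,T]$, and let $V\subset U$ contain $\bar u(t)$ for almost all $t$ near $\tau$. A vector $v\neq0$ is a *variation at $\tau$* if there is an integer $k\ge2$ with the following property. For every $N$ and all small $s>0$ there are $N$ non-overlapping intervals in $[\tau-s^{1/k},\tau+s^{1/k}]\cap[0,T]$. On each such interval $I$ there are $V$-valued controls $u_c$, $c\in[0,1]$, depending on $c$ continuously in measure, such that
$$\Psi^{u_c}_I(0)=csv+o(s)\qquad\text{uniformly in }c.\qquad\square$$

**Definition 2.5.** (Regular variation) The variation is *regular* if one of the following holds in a neighbourhood of $(\tau,\bar x(\tau))$.

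**(R1)** $A=0$, and the maps $f(\cdot,\cdot,u)$, $u\in V$, are $C^\infty$, each derivative being bounded uniformly in $u$. If $\dim X=\infty$, these maps span a finite-dimensional space.

**(R2)** $V$ is bounded, and $f=f_0(t,x)+f_1(t,x)u$ on $V$, where $f_0,f_1$ are $C^\infty$ in $x$ and each derivative is bounded. For some fixed integers $j,q\ge1$, each $u_c(t)$ is a polynomial in $c^{1/j}$ of degree at most $q$. □

A bounded operator $A$ can be absorbed into $f$. Condition (R1) concerns only the dynamics, so it holds at once for all variations at $\tau$ with values in $V$. In particular, the number of switchings need not stay bounded (cf. [11]).

**Example 2.6.** Let $X=\mathbb R^5$, $U=[-1,1]^2$, $T=2$, $x_0=0$ and $\bar u=0$. On $[0,1)$ let $\dot x_4=u_1$, the other coordinates being constant. On $[1,2]$ let
$$\dot x=(u_1,\ u_2,\ x_1u_2,\ 0,\ x_4(|u_1|+|u_2|)).$$
Square loops of side $\sqrt{cs}$ show that $e_3$ is a regular variation at $\tau=3/2$. All reachable points satisfy $|x_3|x_4^2\le x_5^2$, and the points $te_4$, $0<t\le1$, are reachable. Hence $e_3$ is not Clarke tangent to the reachable set at the origin. □

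**Example 2.7.** Let $\dot y=Ay+u$, $\dot z=\langle Gy,y\rangle$ in $H\times\mathbb R$, where $H$ is a separable Hilbert space, $A$ is skew-adjoint, $G$ is bounded and $\|u\|\le1$. Along the zero process, $D_0=T\bar{\mathbf B}_H\times\{0\}$ has codimension one. Take $\varphi\in\operatorname{dom}A$ with $\langle G\varphi,\varphi\rangle\neq0$ and a small nonzero $\psi\in C_c^1(0,1)$. The trajectories $y=\sqrt c\,h\,\psi((t-\theta)/h)\varphi$, with $h^3\int\psi^2=s$, show that $(0,\langle G\varphi,\varphi\rangle)$ is a variation of type (R2). □

## 3. Straightening a finite number of paths

Sums of continua in general position have interior points [2]. We need a statement of a different kind: a continuous motion along a segment of prescribed extent, using a number of summands that depends only on the dimension.

In this section $F$ is a real vector space of dimension $d$, $\ell$ is a nonzero linear functional on $F$, and a *path* is a piecewise linear map $[0,1]\to F$. A *combination* of $\gamma_1,\dots,\gamma_N$ is a path
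$$c\mapsto a+\sum_i\gamma_i(\sigma_i(c)),$$
where $a\in F$ and the $\sigma_i:[0,1]\to[0,1]$ are piecewise linear. Translates, subpaths and reversals are combinations. So is any combination of combinations of disjoint subfamilies. We call $\gamma$ *normalized* if $\gamma(0)=0$ and $0\le\ell\gamma\le1=\ell\gamma(1)$.

We use the mountain climbing theorem [21]. If $\phi,\psi:[0,1]\to[0,b]$ are piecewise linear, vanish at $0$ and equal $b$ at $1$, then $\phi\circ\sigma=\psi\circ\sigma'$ for some piecewise linear $\sigma,\sigma':[0,1]\to[0,1]$ fixing $0$ and $1$. Flat pieces are allowed, since one climber can wait while the other crosses them.

**Lemma 3.1.** *Let $\varphi$ be a linear functional and $\gamma$ a path with $\varphi\gamma(0)=\varphi\gamma(1)$ and $|\varphi\gamma-\varphi\gamma(0)|\le b$. Let $\varphi$ oscillate by at least $b$ on each of the paths $\beta_1,\beta_2$. Then some combination of the three paths keeps $\varphi$ constant and has displacement $\gamma(1)-\gamma(0)$.*

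**Proof.** After translating and passing to subpaths, assume that $\varphi\gamma(0)=0$, that $\varphi\beta_1\le0$ runs from $0$ to $-b$, and that $\varphi\beta_2\ge0$ runs from $0$ to $b$. Cut $[0,1]$ at zeros of $\varphi\gamma$ into finitely many intervals on which $\varphi\gamma$ does not change sign.

Suppose that on one of them $\varphi\gamma\geq0$ has the maximum $h>0$, attained at $c^*$. Stop $\beta_1$ when $-\varphi\beta_1$ first reaches $h$. By mountain climbing, match this subpath with $\gamma$ from the left end of the interval to $c^*$. Match it also with $\gamma$ from the right end to $c^*$, and reverse this second motion. Then $\gamma$ crosses the interval, $\beta_1$ returns to its starting point, and $\varphi(\gamma+\beta_1)$ stays zero. On the negative intervals use $\beta_2$. □

**Lemma 3.2.** *Let $\ell'$ be a linear functional. Any $31$ normalized paths have a normalized combination on which $\ell'=a\ell$ for some $a\in\mathbb R$.*

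**Proof.** For a normalized path $\gamma$ put
$$\varphi_\gamma=\ell'-\ell'(\gamma(1))\,\ell,\qquad b(\gamma)=\max|\varphi_\gamma\gamma| .$$
Call a path *vertical* if $\ell$ is constant on it, and call the oscillation of $\ell'$ its *height*.

We claim that any three normalized paths $\gamma,\beta_1,\beta_2$ have a vertical combination of height at least $b(\gamma)/5$. Suppose not, and write $b=b(\gamma)>0$, $H=b/5$, $e=\varphi_\gamma\gamma$. Lemma 3.1, applied with $\varphi=\ell$ to subpaths of $\gamma$, gives
$$\ell\gamma(c)=\ell\gamma(c')\ \Longrightarrow\ |e(c)-e(c')|<H. \tag{1}$$
We may assume that $e(c^*)=b$ for some $c^*$. Put $t=\ell\gamma(c^*)$ and $h=\min\{t,1-t\}$. Since $e(0)=e(1)=0$, (1) gives $h>0$.

Choose subpaths $\gamma^-$ and $\gamma^+$ along which $\ell$ runs from $t-h$ to $t$, respectively from $t$ to $t+h$, staying between these levels. Match each of them with the same subpath of $\beta_1$, along which $\ell$ falls by $h$ and stays between its end values. Both resulting combinations are vertical. Hence the increments of $\ell'$, and therefore of $e$, along $\gamma^-$ and $\gamma^+$ differ by less than $2H$.

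On the other hand, $e>b-H$ at level $t$ by (1). One of the levels $t\pm h$ is $0$ or $1$, and there $e<H$. At the other one $e\le b$. So the two increments differ by more than $2(b-H)-H-b=2H$. This contradiction proves the claim.

Now let $\gamma$ have the least value of $b$ among the $31$ paths. The other thirty yield ten vertical paths of height at least $b(\gamma)/5$. Running five at a time in succession, each from its lowest to its highest point, gives two vertical paths of height at least $b(\gamma)$. Apply Lemma 3.1 to $\gamma$ and these two paths with $\varphi=\varphi_\gamma$, and translate the result so that it starts at $0$. □

**Theorem 3.3.** (Straightening) *Let $\ell$ oscillate by at least $1$ on each of $62^{d-1}$ paths in $F$. Then some combination of them has the form $\lambda(c)w$, where $\ell(w)=1$ and $\lambda:[0,1]\to[0,1]$ fixes $0$ and $1$.*

**Proof.** We may assume that the paths are normalized. Complete $\ell$ to a basis $\ell,\ell_2,\dots,\ell_d$ of $F^*$. From $62M$ paths, Lemma 3.2 produces $2M$ normalized paths on which $\ell_2=a_i\ell$, with $a_1\le\dots\le a_{2M}$. Choose $a\in[a_M,a_{M+1}]$, and pair the $i$-th path $\gamma$ with the $(M+i)$-th path $\gamma'$.

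If one of the two has slope $a$, keep it. Otherwise $a=\theta a_i+(1-\theta)a_{M+i}$ with $0<\theta<1$. Stop $\gamma$ when $\ell$ first reaches $\theta$, and stop $\gamma'$ when $\ell$ first reaches $1-\theta$. Apply mountain climbing to $\ell\gamma/\theta$ and $\ell\gamma'/(1-\theta)$. The sum is normalized and has slope $a$.

We now have $M$ normalized paths, built from disjoint subfamilies, that satisfy the same equation $\ell_2=a\ell$. All their combinations starting at $0$ inherit it. Repeat the step for $\ell_3,\dots,\ell_d$. □

## 4. Atlases for a variation

We give $X\times\mathbb R$ the sum norm. The next notion replaces uniform tangency.

**Definition 4.1.** (Atlas) Let $v\in X$, let $s,\kappa>0$, and let $I$ be an interval. Put
$$Q=\{(x,t):\|x\|\le s/2,\ 0\le t\le s/2\},\qquad L(x,t)=e^{|I|A}x+tv .$$
A *$\kappa$-atlas for $v$ on $I$ at scale $s$* consists of a number $\mu>0$, closed sets $Q_\alpha\subset Q$ covering $Q$, and maps $P_\alpha:Q_\alpha\to X$, $\pi_\alpha:Q_\alpha\to[0,\infty)$ such that:

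(a) each value $P_\alpha(x,t)$ equals $\Psi^u_I(x)$ for some control $u$;

(b) $P_\alpha-L$ and $\pi_\alpha$ are $\kappa$-Lipschitz and bounded by $\kappa s$;

(c) if $z\in Q_\alpha$ is not interior to $Q_\alpha$ relative to $Q$, then for some $\beta$ we have $z\in Q_\beta$ and
$$\pi_\beta(z)+\kappa^{-1}\|P_\beta(z)-P_\alpha(z)\|\le\pi_\alpha(z)-\mu.\qquad\square$$

In the rest of this section $v$ is a regular variation at $\tau$, and $\varepsilon=s^{1/k}$. The symbols $O$ and $o$ refer to $s\to0$ and are uniform in all other choices.

**Lemma 4.2.** *Under* (R2), *$v$ has an $o(1)$-atlas at scale $s$ on each interval $I$ from Definition 2.4.*

**Proof.** Put $b=c^{1/j}$ and $\Gamma(b,x)=\Psi_I^{u_c}(x)$. The $b$-derivatives of $u_c$ are uniformly bounded, and those of order greater than $q$ vanish.

Differentiate the integral equation $i$ times in $b$. Each term other than the one containing the $i$-th derivative of the trajectory involves lower derivatives of total order at least $i-q$. It is integrated over an interval of length at most $2\varepsilon$. By induction and Gronwall's inequality, $\partial_b^i\Gamma=O(\varepsilon^{i/q})$.

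Thus $\Gamma(b,0)-b^jsv$ is $o(s)$, and so is its $i$-th derivative when $i>\max\{j,qk\}$. By the Landau–Kolmogorov inequality its first derivative is $o(s)$ too. Gronwall's inequality also shows that $\partial_b\Gamma(b,\cdot)$ and $\Gamma(b,\cdot)-e^{|I|A}$ are $O(\varepsilon)$-Lipschitz. Hence $\partial_b\Gamma(b,x)=jb^{j-1}sv+o(s)$ for $\|x\|\le s$.

If $c_0(s)\to0$ slowly enough, the single map $P(x,t)=\Gamma((c_0+t/s)^{1/j},x)$ on $Q$, with $\pi=0$, is the required atlas. □

From now until Theorem 4.5 we assume (R1). We first construct a smooth but very short motion in the direction $v$. The construction is a quantitative form of Krener's accessibility argument [14].

**Lemma 4.3.** *For every $\theta$ with $|\theta-\tau|\le\varepsilon$ there are transfer maps $\Theta(\cdot,\sigma)$, $|\sigma|\le s^{4k}$, on one interval $[\theta,\theta+O(s^2)]$, with the following property. For $\|x\|\le\varepsilon$, the map $\Theta(x,\sigma)-x-\sigma v$ is $O(s^2)$ and is $o(1)$-Lipschitz in $(x,\sigma)$.*

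**Proof.** Consider the fields $Z_u=(1,f(\cdot,\cdot,u))$, $u\in V$, near $y_*=(\tau,\bar x(\tau))$. The values at $y_*$ of their brackets of length at most $k$ span a finite-dimensional space $\mathcal L$.

*Step 1: $(0,v)\in\mathcal L$.* Starting at $y_*$, follow the reference trajectory to an interval from Definition 2.4. Apply $u_1$ there, and return to time $\tau$ by the flow of $\bar u$. This motion uses the fields $\pm Z_u$ for a time $O(\varepsilon)$ and ends at $y_*+s(0,v)+o(s)$.

The logarithm of the Chen series is a sum of integrals of iterated brackets [19]. Let $Y$ be its part of degree at most $k$. The end point and $e^Y(y_*)$ have the same Taylor expansion through degree $k$, so they differ by $O(\varepsilon^{k+1})=o(s)$. Since $Y$ is $O(\varepsilon)$-Lipschitz,
$$e^Y(y_*)-y_*=Y(y_*)+O(\varepsilon\|Y(y_*)\|).$$
Thus $Y(y_*)/s\to(0,v)$, while $Y(y_*)\in\mathcal L$.

*Step 2.* Write $(0,v)=\sum_{j=1}^kB_j(y_*)$, where $B_j$ is a homogeneous Lie polynomial of degree $j$ in finitely many of the fields. Let $\mathfrak n$ be the free nilpotent Lie algebra of step $k$ on the corresponding letters. For a word $Z_1,\dots,Z_r$ and numbers $t_i>0$ put
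$$\zeta_i=e^{t_1\operatorname{ad}Z_1}\cdots e^{t_{i-1}\operatorname{ad}Z_{i-1}}Z_i\in\mathfrak n .$$
Choose them so that the span $\mathfrak w$ of the $\zeta_i$ has maximal dimension, and let $G=e^{t_1\operatorname{ad}Z_1}\cdots e^{t_r\operatorname{ad}Z_r}$. Prolonging the word does not enlarge $\mathfrak w$. Therefore $G^{-1}\mathfrak w$ contains $e^{t_1'\operatorname{ad}Z'_1}\cdots e^{t'_l\operatorname{ad}Z'_l}Z'$ for all letters and all positive $t_i'$. Taking coefficients of these polynomials in $t'$ gives all iterated brackets, so $\mathfrak w=\mathfrak n$.

Write $B_j=\sum_ia_{ij}\zeta_i$ in $\mathfrak n$. Comparing the terms of degree one, and using that $(0,v)$ has zero time component, we get $\sum_ia_{ij}=0$ for each $j$.

*Step 3.* Put $\rho=s^2$, $a_i=\sum_j\rho^{1-j}a_{ij}$ and
$$\Phi(y,h)=e^{h_rZ_r}\circ\dots\circ e^{h_1Z_1}(y).$$
The derivative $\partial_{h_i}\Phi$ is $D_y\Phi$ applied to the pull-back of $Z_i$ by the preceding flows. At $h=\rho t$ this pull-back equals $\sum_{l\le k}\rho^{l-1}\zeta_i^{(l)}+O(\rho^k)$, where $\zeta_i^{(l)}$ is the component of degree $l$. Hence, for $y=y_*+O(\varepsilon)$,
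$$\sum_ia_i\,\partial_{h_i}\Phi(y,\rho t)=D_y\Phi\Big(\sum_jB_j(y)+O(\rho)\Big)=(0,v)+o(1).$$

Now use the durations $h=\rho t+\sigma a$ with $|\sigma|\le\rho^{2k}$. Since $a=O(\rho^{1-k})$, they are positive, and their sum does not depend on $\sigma$. Passing from $\rho t$ to $h$ changes the displayed derivative by $O(|\sigma|\,|a|^2)=O(\rho^2)$. Also $D_y\Phi=\mathrm{Id}+O(\rho)$. The transfer maps of these piecewise constant controls have the required properties. □

We next fix the constants for the straightening. Put $J=8k^2+1$ and $M=k+J$.

By Taylor expansion, the states reached from one initial point in a time $O(\varepsilon)$ by $V$-valued controls lie within $O(\varepsilon^{M+1})$ of an affine subspace. Its dimension is at most a fixed number $d$. Indeed, either $\dim X<\infty$, or the terms of the expansion are multilinear in a finite-dimensional space of fields. Put
$$N_*=62^{d-1},\qquad N_J=1,\qquad N_j=N_*N_{j+1}+1 .$$

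Take $N_0+1$ intervals from Definition 2.4. The last one has length at least a fixed multiple of $s$, because $f$ is bounded. So it contains an initial interval on which Lemma 4.3 applies. Let $I'$ run from the beginning of the first interval to the beginning of the last one. All transfer maps on subintervals of $I'$ satisfy, near the origin,
$$\|\Psi(x)-\Psi(x')-(x-x')\|\le C\varepsilon\|x-x'\|. \tag{2}$$

A *block* is a family $(\Psi_c)_{c\in[0,1]}$ of transfer maps of $V$-valued controls on a fixed interval, with $\Psi_c(x)$ continuous in $c$. A *chain* is a sequence of blocks $\Psi^1,\dots,\Psi^N$ on consecutive intervals that fill $I'$. For an input $x$ put
$$x^0=x,\qquad x^i=\Psi^i_0(x^{i-1}),\qquad \gamma_i(c)=\Psi^i_c(x^{i-1})-x^i .$$
We call $x^N$ the *output*. We say that a curve $\gamma$ *follows $w$ within $e$* if $\|\gamma(c)-\lambda(c)w\|\le e$ for some continuous $\lambda:[0,1]\to[0,1]$ fixing $0$ and $1$.

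The first $N_0$ intervals, with the gaps filled by $\bar u$, give an *initial chain*. For the input $0$ its output is $o(s)$, and each $\gamma_i$ follows $sv$ within some $e_0=o(s)$. We may take $e_0\ge\varepsilon s$. Put
$$r_0=s,\qquad r_1=\sqrt{e_0s},\qquad r_{j+1}=\sqrt\varepsilon\,r_j\quad(j\ge1).$$
Then $\varepsilon^M\le r_J\le s^{4k}$.

A chain is *of level $j$ at $x$* if it has $N_j$ blocks and, for the input $x$, each $\gamma_i$ follows $r_jv_i$ within $e_j$, with $v_i=v+o(1)$. Here $e_j=O(\varepsilon r_j)$ for $j\ge1$. We call the last vector $v_{N_j}$ the *direction* of the chain. At every level $e_j+\varepsilon r_j=o(r_{j+1})$. The initial chain is of level $0$ at $0$, with direction $v$.

**Lemma 4.4.** *Let a chain of level $j<J$ at $x$ have output $y$ and direction $\bar v$. Let $\|x'-x\|\le r_j$ and $(2N_j+1)r_{j+1}\le t\le r_j$. Then there is a chain of level $j+1$ at $x'$ whose output $y'$ and direction $\bar v'$ satisfy*
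$$y'+\tfrac12r_{j+1}\bar v'=y+(x'-x)+t\bar v+o(r_{j+1}).$$

**Proof.** Write $N=N_j$, $r=r_j$ and $\rho=r_{j+1}$. Let $x^i$ and $\gamma_i$ now refer to the input $x'$. By (2), $x^N=y+(x'-x)+o(\rho)$, and $\gamma_i$ follows $rv_i$ within $o(\rho)$.

For $i<N$, restrict the parameter to an initial interval and rescale it, so that $\gamma_i$ follows $2\rho v$ within $o(\rho)$. Induction on $i$ using (2) then gives, for all parameters and all $i\le N$,
$$\Psi^i_{c_i}\circ\dots\circ\Psi^1_{c_1}(x')=x^i+\sum_{l\le i}\gamma_l(c_l)+O(\varepsilon\rho). \tag{3}$$

Each $\gamma_i(c)$ is a difference of two states reached from the same initial point. So all these curves lie within $O(\varepsilon^{M+1})$, which is $O(\varepsilon\rho)$, of one subspace $F$ with $\dim F\le d$. For $i<N$, approximate $\gamma_i$ within $O(\varepsilon\rho)$ by a piecewise linear path $\tilde\gamma_i$ in $F$. Fix $\ell\in X^*$ with $\ell(v)=1$. It oscillates by at least $\rho$ on each $\tilde\gamma_i$.

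Split $1,\dots,N-1$ into $N_{j+1}$ consecutive groups of $N_*$ indices. For each group, Theorem 3.3 gives functions $\sigma_i$ such that
$$\sum_{i\text{ in the group}}\big[\tilde\gamma_i(\sigma_i(c))-\tilde\gamma_i(\sigma_i(0))\big]=\lambda(c)\rho v',\qquad \ell(v')=1 .$$
The left side lies within $o(\rho)$ of $\mathbb Rv$, so $v'=v+o(1)$. Moreover,
$$\sum_{i<N}\gamma_i(\sigma_i(0))=bv+o(\rho)\qquad\text{with}\quad 0\le b\le2N\rho .$$
Since $0\le t-b-\rho/2\le r$, we can choose $c^*$ with $\gamma_N(c^*)=(t-b-\rho/2)\bar v+o(\rho)$.

Each group gives one new block, namely the composition of its maps $\Psi^i_{\sigma_i(c)}$. Append the fixed map $\Psi^N_{c^*}$ to the last of these blocks. By (3), the curve of each new block follows the corresponding $\rho v'$ within $O(\varepsilon\rho)$. Again by (3), the new output is $x^N+(t-\rho/2)\bar v+o(\rho)$. □

**Theorem 4.5.** *Let $v_1,\dots,v_m$ be regular variations at $\tau_1,\dots,\tau_m$. There is $\kappa(s)\to0$ such that, for all small $s$, each $v_l$ has a $\kappa(s)$-atlas at scale $s$ on an interval $I_l$. These intervals do not overlap, and $I_l$ shrinks to $\tau_l$.*

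**Proof.** Each variation needs at most some fixed number $N$ of intervals. Take $mN$ intervals for each. Select the variation whose $N$-th interval ends first and give it its first $N$ intervals. Discard the first $N$ intervals of the others, and repeat. The selected groups lie in non-overlapping intervals. By Lemma 4.2, it remains to construct an atlas for one variation $v$ satisfying (R1).

The indices are the sequences $\alpha=(z_1,\dots,z_J)$ of points $z_j=(\xi_j,t_j)\in Q$ for which the set
$$Q_\alpha=\{z\in Q:\|z-z_j\|\le r_j/4\ \text{ for }j=1,\dots,J\}$$
is nonempty. These sets cover $Q$, and $\|z_{j+1}-z_j\|\le r_j/3$.

We attach to $(z_1,\dots,z_j)$ a chain of level $j$ at $\xi_j$, with output $y_j$ and direction $\bar v_j$. The choice depends only on this initial segment. Let $y_0$ be the output of the initial chain, and define the affine maps
$$Y_0(x,t)=y_0+x+\big(t+(2N_0+1)r_1\big)v,$$
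$$Y_j(x,t)=y_j+(x-\xi_j)+(t-t_j+r_j/2)\bar v_j\qquad(j\ge1).$$
Lemma 4.4 allows us to choose the chains successively so that $Y_j(z_j)=Y_{j-1}(z_j)+o(r_j)$. All these maps have linear part $L+o(1)$. Hence
$$Y_j(z)=Y_{j-1}(z)+o(r_j)\qquad\text{for }z\in Q_\alpha. \tag{4}$$

The chain of level $J$ is a single block. Choose a map $\Psi$ in it with $\Psi(\xi_J)=Y_J(z_J)+o(r_J)$, and put
$$P_\alpha(x,t)=\Theta(\Psi(x),\,t-t_J).$$
Property (a) holds on $I'$ prolonged by the interval of $\Theta$. By (2) and Lemma 4.3, $P_\alpha-L$ is $o(1)$-Lipschitz within distance $r_J$ of $z_J$. In that ball $P_\alpha(z)=\Theta(Y_J(z),0)+o(r_J)$. Summing (4) gives
$$P_\alpha(z)=\Theta(Y_{j-1}(z),0)+o(r_j)\qquad(z\in Q_\alpha,\ 1\le j\le J). \tag{5}$$
The case $j=1$ shows that $P_\alpha-L=o(s)$.

Choose $\kappa\to0$ so slowly that all the relative errors above are at most $\kappa^3$. Put
$$\pi_\alpha(z)=\frac\kappa J\sum_j\|z-z_j\| .$$
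Then (b) holds.

If $z\in Q_\alpha$ is not relatively interior, then $\|z-z_j\|=r_j/4$ for some $j$. Take $\beta=(z_1,\dots,z_{j-1},z,\dots,z)$. Then $z\in Q_\beta$ and $\pi_\alpha(z)-\pi_\beta(z)\ge\kappa r_j/(4J)$. The two indices have the same map $Y_{j-1}$, so (5) gives $\|P_\alpha(z)-P_\beta(z)\|\le2\kappa^3r_j$. Thus (c) holds for small $s$, with $\mu=\kappa r_J/(8J)$. □

## 5. The reachable set and a finite number of closed sets

For regular variations $v_1,\dots,v_m$ at $\tau_1,\dots,\tau_m$, put
$$E=\operatorname{cl}\Big(D_0+\sum_{l=1}^m[0,1]\,R(T,\tau_l)v_l\Big). \tag{6}$$
This set is bounded, closed and convex, and it contains the origin.

**Theorem 5.1.** (Intersection theorem) *Assume* (H), *and let $E$ be given by* (6). *Let $S_1,\dots,S_n$ be closed sets containing $\bar y$, and let $D_i\ni0$ be closed convex uniform tangent sets to $S_i$ at $\bar y$. Suppose that $E,D_1,\dots,D_n$ are transversal at the origin. Then for every $w\in E\cap D_1\cap\dots\cap D_n$ there are controls $u^h$, defined for all small $h>0$, such that*
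$$x_{u^h}(T)\in\bigcap_{i=1}^nS_i,\qquad x_{u^h}(T)=\bar y+hw+o(h),\qquad\varrho(u^h,\bar u)\to0 .$$

**Proof.** By Theorem 2.2, $D=\bigcap D_i$ is a uniform tangent set to $S=\bigcap S_i$, and $\rho\bar{\mathbf B}\subset E-D$ for some $\rho>0$.

Take the atlases of Theorem 4.5, numbered in the order of their intervals. Let $L_l$ be their linear maps and $\mu$ the least of their constants. The intervals $I_l$ divide the rest of $[0,T]$ into stages $\Delta_0,\dots,\Delta_m$, some possibly degenerate. All symbols $o(1)$ below refer to $s\to0$.

For a control $u$ and $b\in[0,1]^m$, define
$$\xi_1=\Lambda_{\Delta_0}(0,u),\qquad\xi_{l+1}=\Lambda_{\Delta_l}\big(L_l(\xi_l,b_l),u\big).$$
These vectors are bounded by a constant $C_1\ge1$. Since $I_l$ shrinks to $\tau_l$, we have, uniformly in $u$ and $b$,
$$\xi_{m+1}=\Lambda_{[0,T]}(0,u)+\sum_lb_lR(T,\tau_l)v_l+o(1).$$
Thus every $e\in E$ can be written as $\xi_{m+1}+o(1)$.

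*Broken trajectories.* Consider the tuples $\omega=(u,(\alpha_l,z_l)_{l\le m},x_{m+1})$, where
$$\varrho(u,\bar u)\le\delta_0,\qquad z_l=(x_l,t_l)\in Q_{\alpha_l},\qquad \bar y+x_{m+1}\in S .$$
The distance between two tuples is the sum of the distances between the components $u$, $z_l$ and $x_{m+1}$, plus $\mu$ for each $l$ at which the indices $\alpha_l$ differ. This metric space is complete. Put
$$y_1=\Psi^u_{\Delta_0}(0),\qquad y_{l+1}=\Psi^u_{\Delta_l}(P_{\alpha_l}(z_l)),$$
$$W(\omega)=\sum_{l=1}^{m+1}K_l\|y_l-x_l\|+\sum_{l=1}^m\pi_{\alpha_l}(z_l).$$
Here $K_{m+1}=1$ and $K_l=C_2K_{l+1}+2$, where $C_2$ is a Lipschitz constant of $y_{l+1}$ with respect to $x_l$ that does not depend on $s$. The function $W$ is continuous and nonnegative.

Let $h=s/(4C_1)$, and choose $(u,b)$ with $\xi_{m+1}=w+o(1)$. Define $\omega^0$ as follows. Take $z_l=h(\xi_l,b_l)$ and any index $\alpha_l$ with $z_l\in Q_{\alpha_l}$. Take $x_{m+1}=hw+o(h)$ in $S-\bar y$, which is possible because $w\in D$. On each stage use the control given by Lemma 2.3 with $u^*=\bar u$ and $x=0$. Then $y_l=h\xi_l+o(s)$ for all $l$, and so $W(\omega^0)=o(s)$.

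Fix a small $\nu\in(0,1)$, independent of $s$, to be specified below. Ekeland's principle [8] gives $\omega^*$ at distance $o(s)$ from $\omega^0$ such that
$$W(\omega^*)\le W(\omega)+\nu\operatorname{dist}(\omega,\omega^*)\qquad\text{for all }\omega. \tag{7}$$
From now on the components refer to $\omega^*$, and its control is $u^*$. We have $\varrho(u^*,\bar u)=O(s)$ and $x_{m+1}=hw+o(h)$. Also $\|x_l\|<s/2$ and $t_l<s/2$ for $l\le m$.

*Each $z_l$ is interior to $Q_{\alpha_l}$ relative to $Q$.* Otherwise, change $\alpha_l$ as in Definition 4.1(c). Once $\kappa^{-1}\ge C_0K_{l+1}$, this lowers $W$ by at least $\mu$ and moves $\omega^*$ by $\mu$. That contradicts (7).

*We have $y_l=x_l$ for $l\le m$.* Otherwise, move $x_l$ a small distance $\eta$ towards $y_l$. This is allowed by the previous step. It lowers $W$ by at least $(K_l-C_2K_{l+1}-\kappa)\eta>\nu\eta$, which contradicts (7).

*We have $y_{m+1}=x_{m+1}$.* Otherwise, let $a$ be the unit vector from $y_{m+1}$ towards $x_{m+1}$. Write $\rho a=e-e'$ with $e\in E$ and $e'\in D$, and choose $(u,b)$ with $\xi_{m+1}=e+o(1)$. For small $\eta>0$ make the following changes:

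- replace $z_l$ by $z_l+\eta(\xi_l,b_l)$, which remains in $Q_{\alpha_l}$;
- on each stage, replace $u^*$ by the control that Lemma 2.3 gives for the step $\eta$;
- replace $x_{m+1}$ by a point $x_{m+1}+\eta(e'+o(1))$ of $S-\bar y$, using the uniform tangency of $D$.

By Lemma 2.3 and Definition 4.1(b), each $y_l$ changes by $\eta(\xi_l+o(1))$. Hence the first $m$ norms in $W$ and the penalties increase by at most $o(1)\eta$. The last norm decreases by at least $(\rho-o(1))\eta$. The tuple moves by at most $C_3\eta$, where $C_3$ does not depend on $s$ or $\nu$. If $\nu<\rho/(2C_3)$, this contradicts (7) for small $s$.

So the trajectory described by $\omega^*$ has no breaks. Use $u^*$ on the stages, and use the controls from Definition 4.1(a) on the intervals $I_l$. The resulting control differs from $\bar u$ on a set of measure $o(1)$ and steers $x_0$ to $\bar y+x_{m+1}\in S$. □

**Remark 5.2.** If $w\neq0$, the reachable set and the sets $S_i$ have common points different from $\bar y$ and arbitrarily close to it. This is the conclusion that fails for general Boltyanskii cones in Bressan's example. We do not know whether the smoothness in (R1) can be dropped, or whether merely continuous variations can be used when $A$ is unbounded. □

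## 6. A high-order maximum principle

Let $g$ be locally Lipschitz and let $S_1,\dots,S_n$ be closed. Consider the problem
$$g(x_u(T))\to\min\qquad\text{subject to}\qquad x_u(T)\in\bigcap_{i=1}^nS_i .$$
Let $\mathcal V$ be any family of pairs $(\tau,v)$, where $v$ is a regular variation at $\tau$. Let $\mathcal K$ be the union of the cones $\mathbb R_+E$, with $E$ formed as in (6) from finite subfamilies of $\mathcal V$. This is a convex cone. For subsets of $X$ write
$$[B_0;B_1,\dots,B_n]=\{(b_0-b_1,\dots,b_0-b_n):b_i\in B_i\}\subset X^n,$$
and put $\mathcal C=[\mathcal K;\hat T_{S_1}(\bar y),\dots,\hat T_{S_n}(\bar y)]$. We use the following condition.

**(Q)** There are closed convex uniform tangent sets $D_i\ni0$ to $S_i$ at $\bar y$ such that the closure $C$ of $[D_0;D_1,\dots,D_n]$ has nonempty interior in $\overline{\operatorname{span}}\,C$, and this subspace has finite codimension in $\overline{\operatorname{span}}\,\mathcal C$.

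Condition (Q) holds for every $\mathcal V$ if $C$ has finite codimension in $X^n$ in the sense of [16]. In particular, it always holds when $\dim X<\infty$. For finite $\mathcal V$ it also holds under hypotheses of the kind used in [4] and [18]: $C$ is quasisolid, that is, it has interior points in its closed span, and the sets $D_i$ generate the Clarke tangent cones.

**Theorem 6.1.** (Maximum principle) *Assume* (H) *and* (Q), *and let $\bar u$ be a local minimizer with respect to $\varrho$. Then there are $\lambda\in\{0,1\}$, $\zeta\in\partial_Cg(\bar y)$ and $\xi_i\in N_{S_i}(\bar y)$ such that, with*
$$p(t)=-R(T,t)^*\Big(\lambda\zeta+\sum_{i=1}^n\xi_i\Big),$$
*the following hold:*

(i) $(\lambda,\xi_1,\dots,\xi_n)\neq0$;

(ii) $\langle p(t),f(t,\bar x(t),\bar u(t))\rangle=\max_{u\in U}\langle p(t),f(t,\bar x(t),u)\rangle$ *for almost all $t$;*

(iii) $\langle p(\tau),v\rangle\le0$ *for every $(\tau,v)\in\mathcal V$.*

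**Proof.** It is enough to find multipliers satisfying (i) for which $\lambda\zeta+\sum\xi_i$ is nonnegative on $\mathcal K$. Then (iii) is immediate. Condition (ii) follows from $D_0\subset\mathcal K$ and the separability of $U$.

Let $Y=\overline{\operatorname{span}}\,\mathcal C$. We may enlarge $E$ by finitely many variations from $\mathcal V$. By Theorem 2.2(a), we may also enlarge each $D_i$ by finitely many Clarke tangent vectors. So (Q) lets us assume that the closure of $\mathcal C_1=[E;D_1,\dots,D_n]$ has nonempty interior in $Y$. The set $\mathcal C_1$ is a continuous linear image of a bounded closed convex set, so it has the same interior as its closure [10]. In particular, $\mathcal C$ has nonempty interior in $Y$.

Suppose first that $\mathcal C\ne X^n$. Then some nonzero $(\xi_1,\dots,\xi_n)$ is nonnegative on $\mathcal C$. Thus $\xi_i\in N_{S_i}(\bar y)$ and $\sum\xi_i\ge0$ on $\mathcal K$. We take $\lambda=0$.

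Now let $\mathcal C=X^n$, and let $c$ be an interior point of $\mathcal C_1$. After a further enlargement, $\mathcal C_1$ contains a negative multiple of $c$, so the origin is interior to $\mathcal C_1$. By Theorem 2.2(b), the sets $E,D_1,\dots,D_n$ are transversal, and they remain so when enlarged. For any $w\in\mathcal K\cap\bigcap_i\hat T_{S_i}(\bar y)$, a positive multiple of $w$ belongs to all the sets after one more enlargement. Theorem 5.1 and local minimality therefore give $g^\circ(\bar y;w)\ge0$.

Consequently the sublinear function
$$\phi(a_1,\dots,a_n)=\inf\{g^\circ(\bar y;e):e\in\mathcal K,\ e-a_i\in\hat T_{S_i}(\bar y)\text{ for all }i\}$$
vanishes at the origin. It is bounded above on $\mathcal C_1$, so it is finite and continuous. Take $-(\xi_1,\dots,\xi_n)\in\partial\phi(0)$. Then
$$g^\circ(\bar y;e)+\sum_i\langle\xi_i,e-e_i\rangle\ge0\qquad\text{for all }e\in\mathcal K,\ e_i\in\hat T_{S_i}(\bar y).$$
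Taking $e=0$ gives $\xi_i\in N_{S_i}(\bar y)$. Taking all $e_i=0$ and applying the Hahn–Banach theorem gives $\zeta\in\partial_Cg(\bar y)$ with $\zeta+\sum\xi_i\ge0$ on $\mathcal K$. We take $\lambda=1$. □
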